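\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Computing Fair Ad Auctions by Minimizing One Convex Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertising platform can limit discrimination by requiring the audience of each ad to contain every type of user in a prescribed proportion.
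Celis, Mehrotra and Vishnoi showed that the best auction under such constraints adds constant shifts to Myerson's virtual valuations, and that $\epsilon$-optimal shifts can be found in $\widetilde O(1/\epsilon^2)$ steps.
Their proof analyzes two nested gradient methods, one of them on a non-convex function.
We give a short, self-contained proof that minimizes a single convex function of the shifts.
By Markov's inequality, the auction defined by any near-minimizer selects the same winner as the optimal fair auction with high probability.
The argument needs neither a lower bound nor a Lipschitz condition on the densities, and the number of steps is logarithmic in $1/\epsilon$.
\end{abstract}

\section{Introduction}
Competition in ad auctions can skew the audience of an ad even when the advertiser targets no one.
If some advertisers bid heavily for women, for instance, a job ad that bids evenly will be seen mostly by men.
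Celis, Mehrotra and Vishnoi~\cite{CMV} proposed that the platform maximize its revenue subject to lower and upper bounds on the share of each user type in each advertiser's audience.

More formally, there are $n$ advertisers and $m$ user types, and the \emph{coverage} $q_{ij}$ is the probability that the user has type $j$ and advertiser $i$ wins.
The optimal fair auction adds a shift $\alpha_{ij}$ to each virtual valuation and selects the largest sum \cite[Theorem 4.1]{CMV}.
The main theorem of that paper, \cite[Theorem 4.3]{CMV}, states that shifts with revenue within $\epsilon$ of the optimum can be computed in $\widetilde O(1/\epsilon^2)$ steps, with polynomial dependence on the other parameters.

The obstacle is that revenue is not concave in $\alpha$.
The proof in \cite{CMV} therefore runs a gradient method on the coverage $q$, and after every step recovers $\alpha$ from $q$ by solving a non-convex least-squares problem.
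This calls for an invertible Jacobian, a Lipschitz bound on the map $q\mapsto\alpha$, estimates on Hessians, and control of the error passed between the two loops.
The analysis takes a dozen lemmas.

\subsection*{Our Contributions}
We prove the theorem, with a different algorithm, without ever inverting the map $\alpha\mapsto q$.
We work with a dual function $D(\alpha)$, which is convex and needs no constraints.
There are three steps.
\begin{enumerate}
\item A minimizer of $D$ defines an optimal fair auction (Theorem~\ref{thm:char}).
\item A near-minimizer selects the same winner as that auction with high probability (Lemma~\ref{lem:agree}). This gives fairness and revenue at once.
\item The ellipsoid method finds a near-minimizer (Lemma~\ref{lem:min}).
\end{enumerate}
All three are proved below from first principles, including the volume estimate for ellipsoids.

The result (Theorem~\ref{thm:alg}) is stronger than the original, which we recover as Corollary~\ref{cor:cmv}.
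It takes $\widetilde O(n^2m^2)$ iterations, and all other parameters appear only inside a logarithm.
It also answers two questions raised in \cite{CMV}: whether the Lipschitz assumption can be removed, and whether the dependence on $\epsilon$ can be improved.
The printed statements in \cite{CMV} need small corrections, which we set out in Remark~\ref{rem:reading}.

\section{Our Model}
The model is that of \cite{CMV}, written in terms of random variables.

\subsection{Preliminaries}
Let $n,m\ge2$. The user's type $J$ equals $j\in[m]$ with probability $p_j>0$.
Advertiser $i\in[n]$ has virtual valuation $\phi_{ij}$ for type $j$.
For each $j$ the variables $\phi_{1j},\dots,\phi_{nj},J$ are independent.
Each $\phi_{ij}$ is integrable, so that revenue is defined, and has no atoms, as is the case for strictly regular valuations.

We represent an unsold slot by an extra outcome $0$ with $\phi_{0j}=0$.
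The set of outcomes is $I=\{0,1,\dots,n\}$ if the slot may stay empty, and $I=[n]$ if it must be filled.
\emph{All our results hold for both choices.}
An \emph{allocation rule} is a winner $w\in I$, chosen as a possibly randomized function of $J$ and $(\phi_{iJ})_{i\in I}$.
Its coverage and revenue are
\[
q_{ij}(w):=\Pr[w=i,\ J=j],\qquad \rev(w):=\E[\phi_{wJ}].
\]

\paragraph{Notation.}
Put $N:=|I|$ and $d:=Nm$. We treat $I\times[m]$ matrices as vectors in $\R^d$, so inner products and norms are entrywise.

\subsection{Fairness Constraints}
Given $\ell_{ij},u_{ij}\in[0,1]$, let $\cQ$ be the polytope of all $z\in\R^d_{\ge0}$ such that
\[
\sum_{i\in I}z_{ij}=p_j\quad(j\in[m]),\qquad
\ell_{ij}\sum_{k=1}^m z_{ik}\le z_{ij}\le u_{ij}\sum_{k=1}^m z_{ik}\quad(i\in[n],\ j\in[m]).
\]
A rule $w$ is \emph{fair} if $q(w)\in\cQ$. We assume that $\cQ\ne\emptyset$. Note that $\|z\|_2\le\|z\|_1=1$ on $\cQ$.

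\subsection{Optimization Problem}
\textbf{(Fair advertising problem).} Find a fair rule with revenue $\OPT:=\sup\{\rev(w): w\text{ is fair}\}$.

\medskip\noindent
Given shifts $\alpha$, call $\phi_{iJ}+\alpha_{iJ}$ the \emph{score} of outcome $i$. The \emph{$\alpha$-shifted mechanism} selects
\[
w_\alpha:=\operatorname*{argmax}_{i\in I}\ (\phi_{iJ}+\alpha_{iJ}).
\]
Ties have probability zero. We abbreviate $q(w_\alpha)$ and $\rev(w_\alpha)$ to $q(\alpha)$ and $\rev(\alpha)$.
For regular valuations this rule is monotone, so Myerson's payments make it truthful with expected revenue $\rev(\alpha)$~\cite{Myerson}.
Adding a constant to a column of $\alpha$ does not change $w_\alpha$.
In particular, row $0$ can be set to zero, and an $n\times m$ matrix describes the mechanism.

\section{Other Related Work}
We know of no proof of \cite[Theorem 4.3]{CMV} besides the original, but each of our ingredients has a precedent.
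Lagrangian duality is used in \cite{CMV} for the characterization, though not for the algorithm.
Additive adjustments also arise under contract constraints~\cite{BFMM}, where they are found from a convex dual, and under other fairness constraints~\cite{FJU,AMN}.

The closest work on the dual function is in semi-discrete optimal transport.
Aurenhammer, Hoffmann and Aronov~\cite{AHA} observed that the shifts achieving prescribed masses solve a convex problem.
Bansil and Kitagawa~\cite{BK1} allow a convex ``storage fee'' on the masses.
Up to sign, $D$ is their dual with the indicator of $\cQ$ as the fee, and Theorem~\ref{thm:char} is the counterpart of their Theorems 3.3 and 4.7, which they prove for compactly supported measures.
Linearly convergent Newton methods are known for capacity constraints~\cite{BK2} and for separable fees~\cite{Bansil}.
These assume H\"older densities and rest on second-order estimates.

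The plan of bounding a dual solution by an interior point and then running the ellipsoid method follows work on maximum-entropy distributions~\cite{SV,StV}.
There the duality gap is a KL-divergence, and so it controls the distance to the optimum.
We use instead the margin argument from statistical classification~\cite{Tsybakov}.
The ellipsoid method is due to Yudin, Nemirovski and Shor (see~\cite{GLS}), and replacing a linear program by a projection is the usual quadratic smoothing~\cite{Nesterov}.

\section{Theoretical Results}
Define
\[
W(\alpha):=\E\Big[\max_{i\in I}(\phi_{iJ}+\alpha_{iJ})\Big],\qquad
c(\alpha):=\min_{z\in\cQ}\ip{\alpha}{z},\qquad
D(\alpha):=W(\alpha)-c(\alpha).
\]
One can think of $\alpha_{ij}$ as a subsidy that the platform receives for outcome $i$ on type $j$.
Then $W(\alpha)$ is the most it can earn, subsidies included, and every fair rule collects at least $c(\alpha)$ in subsidies.
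Thus $D(\alpha)$ is an upper bound on $\OPT$. Our first result says that the best such bound is exact.

\begin{theorem}\label{thm:char}
\textbf{(Optimal shifts minimize $D$).}
If $\cQ$ contains a matrix with all entries positive, then $D$ attains its minimum, and for every minimizer $\alpha^\star$ the rule $w_{\alpha^\star}$ is fair and
\[
\rev(\alpha^\star)=D(\alpha^\star)=\OPT.
\]
For general $\cQ$, some shifted mechanism is still fair and optimal, with shift $-\infty$ on those entries that vanish throughout $\cQ$ and finite shifts elsewhere.
\end{theorem}

Our main result is that approximate minimization is both easy and sufficient.

\begin{theorem}\label{thm:alg}
\textbf{(Computing the optimal fair auction).}
Suppose that (A1)--(A3) below hold, and let $\epsilon,\delta>0$.
Algorithm~\ref{alg} outputs $\alpha\in\R^d$ such that
\[
|\rev(\alpha)-\OPT|\le\epsilon\qquad\text{and}\qquad\Pr[w_\alpha\ne w^\star]\le\delta,
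\]
where $w^\star$ is an optimal fair rule. In particular, $q(\alpha)$ is within $\ell_1$-distance $2\delta$ of $\cQ$. The algorithm takes
\[
O\Big(n^2m^2\log\Big(\frac1\eta+\frac1\delta+\frac R\epsilon+\mu_{\max}R\Big)\Big)
\]
iterations. Each uses $2nm$ one-dimensional integrals, one projection onto $\cQ$, and $O(n^2m^2)$ arithmetic operations.
\end{theorem}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Assumptions}\\[1mm]
(A1) Some fair rule has $q_{ij}\ge\eta>0$ for all $i\in[n]$ and $j\in[m]$.\\
(A2) For all $i\in[n]$ and $j\in[m]$, $\phi_{ij}$ has a density $f_{ij}\le\mu_{\max}$.\\
(A3) $\E[\max_{i}|\phi_{iJ}|]\le R$.
\end{minipage}}
\end{center}
Assumption (A1) concerns a single fair rule, whereas \cite{CMV} uses this bound along the whole path of the algorithm.

\begin{corollary}\label{cor:cmv}
\textbf{(Theorem 4.3 of \cite{CMV}).}
Suppose that (A1) holds, that each $f_{ij}$ is $L$-Lipschitz and lies in $[\mu_{\min},\mu_{\max}]$ on its support, and that $\E|\phi_{ij}|\le\rho$.
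Then shifts with revenue within $\epsilon$ of $\OPT$ can be found in $\widetilde O(K\log m)$ steps, where
\[
K:=\frac{n^7}{\epsilon^2}\,\frac{(\mu_{\max}\rho)^2}{(\mu_{\min}\eta)^4}\,(L+n^2\mu_{\max}^2)
\]
and $\widetilde O$ hides logarithms of $n$, $\rho$, $1/\eta$, $\mu_{\max}$, $1/\mu_{\min}$ and $1/\epsilon$.
This holds even if each integral, projection and arithmetic operation is counted as a separate step.
\end{corollary}

\begin{remark}\label{rem:reading}
Three points in the printed statements of \cite{CMV} need care. Appendix~\ref{app} gives an example for each.
\begin{enumerate}
\item[(a)] Their program allows an empty slot, but their shifted mechanism always sells.
One must either require a sale or let the mechanism withhold the slot when all shifted virtual valuations are negative.
Our two choices of $I$ cover both corrections.
\item[(b)] Their characterization does not assume positive coverage. In that generality the shift $-\infty$ cannot be avoided.
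\item[(c)] Their assumption (20) is printed as $|\E\phi_{ij}|<\rho$, but their Lemma 7.3 uses $\rho$ as a bound on $\phi_{ij}$ itself.
We ask only for $\E|\phi_{ij}|\le\rho$.
If the supports are intervals, even the printed form suffices for Theorem~\ref{thm:alg}: each support has length at most $1/\mu_{\min}$, so (A3) holds with $R=\rho+1/\mu_{\min}$.
\end{enumerate}
\end{remark}

\section{Our Algorithm}
The algorithm maintains an ellipsoid $E(a,H):=\{y:(y-a)^\top H^{-1}(y-a)\le1\}$ of candidate shifts.
It compares the coverage at the center with a fair coverage that collects nearly the least subsidy, and cuts along their difference.

\begin{algorithm}[ht]
\caption{FairShifts$(\cQ,\eta,\mu_{\max},R,\epsilon,\delta)$}\label{alg}
\begin{algorithmic}[1]
\STATE $B:=6R/\eta$,\quad $\theta:=\min\{\delta,\epsilon/B\}$,\quad $\xi:=\min\{R,\ \theta^2/(4N^2\mu_{\max})\}$,\quad $r:=\xi/4$
\STATE $T:=\lceil 2d(d+1)\ln(2+B/r)\rceil$,\quad $E_1:=$ the ball of radius $B+r$ about $0$
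\FOR{$t=1,\dots,T$}
\STATE $\alpha_t:=$ the center of $E_t$,\quad $z_t:=\proj_{\cQ}(-\alpha_t/\xi)$,\quad $g_t:=q(\alpha_t)-z_t$
\STATE \textbf{if} $g_t=0$ \textbf{then return} $\alpha_t$
\STATE $E_{t+1}:=$ the ellipsoid of Lemma~\ref{lem:vol} containing $\{y\in E_t:\ip{y-\alpha_t}{g_t}\le0\}$
\ENDFOR
\STATE \textbf{return} an $\alpha_t$ for which $\rev(\alpha_t)+\ip{\alpha_t}{g_t}$ is least
\end{algorithmic}
\end{algorithm}

\subsection{Calculating Coverage and Revenue}
As in \cite{CMV}, we use real arithmetic, Euclidean projection onto $\cQ$, and one-dimensional integration.
Let $F_{kj}$ be the distribution function of $\phi_{kj}$, and for $i\in[n]$ put
$h_{ij}(y):=p_jf_{ij}(y)\prod_{k\in I\setminus\{i\}}F_{kj}(y+\alpha_{ij}-\alpha_{kj})$. By independence,
\[
q_{ij}(\alpha)=\int h_{ij}(y)\,dy,\qquad \rev(\alpha)=\sum_{i\in[n],\,j\in[m]}\int y\,h_{ij}(y)\,dy.
\]
Row $0$ of $q(\alpha)$, if present, is determined by the column sums.

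\subsection{Updating the Ellipsoid}
The update is the textbook one~\cite{GLS} and takes $O(d^2)$ operations.

\begin{lemma}\label{lem:vol}
\textbf{(Each cut shrinks the volume).}
For $g\ne0$, let $b:=Hg/\sqrt{g^\top Hg}$ and
\[
E':=E\Big(a-\frac{b}{d+1},\ \frac{d^2}{d^2-1}\Big(H-\frac{2\,bb^\top}{d+1}\Big)\Big).
\]
Then $E'\supseteq\{y\in E(a,H):\ip{y-a}{g}\le0\}$ and $\vol(E')\le e^{-1/(2d+2)}\,\vol(E(a,H))$.
\end{lemma}
\begin{proof}
After an affine change of coordinates, $E(a,H)$ is the unit ball and $g=-e_1$.
Then $E'$ is given by $1+(d^2-1)\|y\|_2^2-2(d+1)y_1(1-y_1)\le d^2$, which holds when $\|y\|_2\le1$ and $y_1\ge0$.
The ratio of volumes is $(1-\frac1{d+1})(1+\frac1{d^2-1})^{(d-1)/2}\le\exp(-\frac1{d+1}+\frac1{2(d+1)})$.
\end{proof}

\section{Proofs}
We begin with two observations used throughout.

First, let $\Delta_\alpha(w):=\max_i(\phi_{iJ}+\alpha_{iJ})-(\phi_{wJ}+\alpha_{wJ})\ge0$ be the amount by which a rule $w$ falls short of the top score.
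Since $\E[\alpha_{wJ}]=\ip{\alpha}{q(w)}$, we have $\E\Delta_\alpha(w)=W(\alpha)-\rev(w)-\ip{\alpha}{q(w)}$. Hence
\begin{align}
W(\alpha)&\ge\rev(w)+\ip{\alpha}{q(w)}&&\text{for every $w$, with equality for $w=w_\alpha$,}\label{eq:W}\\
D(\alpha)&\ge\rev(w)+\E\Delta_\alpha(w)&&\text{for every fair $w$.}\label{eq:gap}
\end{align}

Second, adding $s$ to column $j$ of $\alpha$ adds $p_js$ to both $W$ and $c$, so it changes neither $D$ nor $w_\alpha$.
We may therefore \emph{normalize} $\alpha$ so that the largest entry of each column is $0$.
The top score is then at least $-\max_i|\phi_{iJ}|$. With $R$ as in (A3), which holds for some finite $R$ by integrability, we get
\begin{equation}\label{eq:box}
D(0)\le R,\qquad D(\alpha)\ge-R+\sum_{i,j}z_{ij}|\alpha_{ij}|\quad\text{for all normalized $\alpha$ and all $z\in\cQ$.}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:char}}
\begin{proof}
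Suppose that some $z\in\cQ$ has all entries positive.
Both $W$ and $c$ are $1$-Lipschitz in $\|\cdot\|_\infty$, so $D$ is continuous, and by \eqref{eq:box} it attains its minimum.
Let $\alpha^\star$ be a minimizer and $q^\star:=q(\alpha^\star)$. For $v\in\R^d$ and $0<t<1$,
\[
\frac{c(\alpha^\star+tv)-c(\alpha^\star)}{t}\ \le\ \frac{W(\alpha^\star+tv)-W(\alpha^\star)}{t}\ \le\ \ip{v}{q(\alpha^\star+tv)}.
\]
The first inequality is minimality. The second is \eqref{eq:W} for the rule $w_{\alpha^\star+tv}$, applied at both points.
As $t\to0$ the right side tends to $\ip{v}{q^\star}$, because ties have probability zero.

The left side is at least $c(v)$, since $c$ is a minimum of linear functions.
So $\ip{v}{q^\star}\ge\min_{z\in\cQ}\ip{v}{z}$ for every $v$.
No hyperplane strictly separates $q^\star$ from $\cQ$, and hence $w_{\alpha^\star}$ is fair.
For $v=-\alpha^\star$ the left side equals $-c(\alpha^\star)$, so $\ip{\alpha^\star}{q^\star}\le c(\alpha^\star)$.
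By \eqref{eq:W} and \eqref{eq:gap},
\[
\OPT\ge\rev(\alpha^\star)=W(\alpha^\star)-\ip{\alpha^\star}{q^\star}\ge D(\alpha^\star)\ge\OPT.
\]

For general $\cQ$, delete the pairs $(i,j)$ on which every $z\in\cQ$ vanishes; that is, give them shift $-\infty$.
No fair rule uses them, and every column keeps an entry.
By averaging, some $z\in\cQ$ is positive on all remaining pairs.
The same proof now applies with all matrices and maxima restricted to those pairs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
\paragraph{Supporting Lemmas.}
We use two lemmas, proved in Sections~\ref{sec:agree} and~\ref{sec:min}.

\begin{lemma}\label{lem:agree}
\textbf{(A near-minimizer picks the right winner).}
Assume (A2). If $w^\star$ is an optimal fair rule, $\xi>0$ and $D(\alpha)\le\OPT+\xi$, then $\Pr[w_\alpha\ne w^\star]\le2N\sqrt{\mu_{\max}\xi}$.
\end{lemma}

\begin{lemma}\label{lem:min}
\textbf{(The algorithm finds a near-minimizer).}
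If $D$ has a minimizer $\alpha^\star$ with $\|\alpha^\star\|_2\le B$, then the output $\alpha$ of Algorithm~\ref{alg} satisfies $D(\alpha)\le D(\alpha^\star)+\xi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Some $z\in\cQ$ has all entries at least $\eta/2$.
If $I=[n]$, take the coverage in (A1). Otherwise halve its rows $1,\dots,n$ and move the freed mass to row $0$.
By \eqref{eq:box}, every normalized $y$ with $D(y)\le2R$ therefore has $\|y\|_1\le6R/\eta=B$.

Theorem~\ref{thm:char} gives a normalized minimizer $\alpha^\star$, and $w^\star:=w_{\alpha^\star}$ is an optimal fair rule.
Since $D(\alpha^\star)=\OPT\le D(0)\le R$, we have $\|\alpha^\star\|_2\le\|\alpha^\star\|_1\le B$.
By Lemma~\ref{lem:min} the output, which we may normalize, satisfies $D(\alpha)\le\OPT+\xi\le2R$.
So $\|\alpha\|_1\le B$ as well.

Lemma~\ref{lem:agree} and the choice of $\xi$ give $\Pr[w_\alpha\ne w^\star]\le\theta\le\delta$.
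Hence $e:=q(\alpha^\star)-q(\alpha)$ has $\|e\|_\infty\le\theta$ and $\|e\|_1\le2\theta$.
Applying \eqref{eq:W} to $w^\star$ at $\alpha$, and to $w_\alpha$ at $\alpha^\star$, yields
\[
\ip{\alpha}{e}\ \le\ \rev(\alpha)-\OPT\ \le\ \ip{\alpha^\star}{e}.
\]
Thus $|\rev(\alpha)-\OPT|\le B\theta\le\epsilon$.

Finally, coverages sum to $1$, so (A1) gives $nm\le1/\eta$.
Then $B/r$ is bounded by a fixed polynomial in $1/\eta$, $1/\delta$, $R/\epsilon$ and $\mu_{\max}R$, which gives the stated bound on $T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:agree}}\label{sec:agree}
\begin{proof}
By \eqref{eq:gap}, $\E\Delta_\alpha(w^\star)\le\xi$. Fix $s>0$.
If $w_\alpha\ne w^\star$, then either $\Delta_\alpha(w^\star)>s$, or two distinct outcomes have scores within $s$ of each other.
The first event has probability at most $\xi/s$ by Markov's inequality.
Every pair of outcomes includes an advertiser, whose score has density at most $\mu_{\max}$ given $J$ and the other score.
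So the second event has probability at most $\binom N2\cdot2s\mu_{\max}\le N^2\mu_{\max}s$.
Take $s=\sqrt{\xi/\mu_{\max}}/N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:min}}\label{sec:min}
\begin{proof}
Let $A_t(y):=\rev(\alpha_t)+\ip{y}{g_t}$.
By \eqref{eq:W} and $z_t\in\cQ$, we have $A_t\le D$ everywhere.
The projection $z_t$ minimizes $\ip{\alpha_t}{z}+\frac\xi2\|z\|_2^2$ over $\cQ$, so $\ip{\alpha_t}{z_t}\le c(\alpha_t)+\xi/2$.
Hence $D(\alpha_t)\le A_t(\alpha_t)+\xi/2$.
It remains to show that the returned point has $A_t(\alpha_t)\le D(\alpha^\star)+\xi/2$.

If the algorithm stops with $g_t=0$, then $A_t(\alpha_t)=A_t(\alpha^\star)\le D(\alpha^\star)$.
Otherwise let $U\subseteq E_1$ be the ball of radius $r$ about $\alpha^\star$. By Lemma~\ref{lem:vol} and the choice of $T$,
\[
\vol(E_{T+1})\le e^{-T/(2d+2)}(1+B/r)^d\,\vol(U)<\vol(U).
\]
So some $y\in U$ lies in $E_t\setminus E_{t+1}$ for some $t\le T$, which forces $\ip{y-\alpha_t}{g_t}>0$.
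As $D$ is $2$-Lipschitz,
\[
A_t(\alpha_t)<A_t(y)\le D(y)\le D(\alpha^\star)+2r=D(\alpha^\star)+\xi/2.
\]
The algorithm returns the point with the least value of $A_t(\alpha_t)$, so the claim follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cmv}}
\begin{proof}
Assumption (A3) holds with $R=n\rho$.
All revenues lie in $[-R,R]$, so if $\epsilon>2n\rho$ then $\alpha=0$ will do.
Otherwise, using $\mu_{\min}\le\mu_{\max}$ and $nm\le1/\eta$,
\[
K\ge\frac{n^9\rho^2}{\epsilon^2\eta^4}\ge(nm)^4.
\]
Apply Theorem~\ref{thm:alg} with $\delta=\epsilon/(4G)$, where $G:=n^2\mu_{\max}\rho/(\mu_{\min}\eta)$.
The total number of integrals, projections and arithmetic operations is $\widetilde O((nm)^4)$.
\end{proof}

This choice of $\delta$ puts $q(\alpha)$ within Euclidean distance $\epsilon/(2G)$ of $\cQ$, which is the fairness tolerance of Algorithm~1 in \cite{CMV}.
That algorithm makes $2G^2/\epsilon^2\ge(nm)^2$ projections in this range of $\epsilon$, and ours makes $\widetilde O((nm)^2)$.

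\section{Limitations and Future Work}
We prove that an algorithm with the guarantee of \cite{CMV} exists; we do not analyze their particular iteration.
As in their work, the computed shifts meet the constraints up to a tolerance, and integrals, projections and arithmetic are taken to be exact.
It would be useful to bound the bit complexity, and to treat distributions known only through samples.
We have run no experiments, and a gradient method on $D$ may be faster in practice than the ellipsoid method.

\section{Conclusion}
Although revenue is not concave in the shifts, the optimal shifts minimize a convex function.
The excess of this function over its minimum bounds the expected amount by which the optimal winner trails the top score.
Since near-ties are rare, a small excess means that the right advertiser almost always wins, and both the fairness and the revenue guarantees follow.

\appendix
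\section{Why Are the Corrections Needed?}\label{app}
In all three examples $n=m=2$, and $\ell_{ij}=0$ and $u_{ij}=1$ unless stated otherwise.

\paragraph{(a) The empty slot.}
Let all valuations be uniform on $[0,1]$, so that $\phi_{ij}$ is uniform on $[-1,1]$.
If the slot may stay empty, then $\OPT=\E\max\{0,\phi_{1J},\phi_{2J}\}=5/12$.
A mechanism that always sells earns at most $\E\max\{\phi_{1J},\phi_{2J}\}=1/3$, whatever its shifts.

\paragraph{(b) Infinite shifts.}
Let all valuations be exponential, and set $u_{11}=0$.
Fair rules exist, and all of them have $q_{11}=0$.
Since $\phi_{11}$ is unbounded above, $q_{11}(\alpha)>0$ for every finite $\alpha$.

\paragraph{(c) The parameter $\rho$.}
For valuations uniform on $[0,1]$ we have $\E\phi_{ij}=0$, so $|\E\phi_{ij}|<\rho$ holds for every $\rho>0$.
Read literally, the bound $\widetilde O(K\log m)$ would then tend to zero steps as $\rho\to0$, for any fixed $\epsilon$ and any constraints satisfying (A1).

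\end{document}
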